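# A Short Proof that Reinforcement Learning with Echo State Networks Converges to a Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks give a reinforcement learning agent memory while keeping its trainable part linear. Szita, Gyenes and Lőrincz stated that SARSA with such a network converges to a bounded region on $k$-order Markov decision processes. Their argument rests on a theorem of Gordon, extended to infinitely many states. Here we give a direct proof. An algebraic identity shows that the quadratic form governing the updates is nonnegative on every single episode, and finitely many episodes make it positive definite on average. The only convergence theorem we use is that an $L^2$-bounded martingale converges.

## 1 Introduction

A reinforcement learning (RL) agent needs memory when its latest observation does not determine the effect of its actions. An echo state network (ESN) [1] supplies this memory through a fixed recurrent layer, from which action values are read out linearly. Since temporal difference learning with a function approximator can diverge, one wants a guarantee that the readout stays bounded.

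Such a guarantee is the main result of Szita, Gyenes and Lőrincz [2, Theorem 8]. If the task is a $k$-order Markov decision process (MDP) and the network state determines the last $k$ inputs, then the network states form an MDP, on which ESN-SARSA converges to a bounded region. The convergence claim carries all the difficulty, and it is obtained by citing Gordon [3].

In this paper we prove the theorem from two short lemmas. The simplification comes from finding the sign of the update *before* taking expectations. We then need no transition matrices, visit frequencies or fixed points of individual policies. The number of network states plays no role, and all trace parameters $\lambda$ are treated at once.

The statement in [2] leaves the training protocol implicit. Section 5 contains the complete proof for a protocol that includes Gordon's: episodic tasks, persistent exploration and one learning rate per episode. Section 6 adds step-wise rates and continuing tasks, and shows that some convention on the rates is necessary.

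## 2 Related Work

The closest work is Gordon's [3]. He treats SARSA(0) on a finite episodic MDP, with an $\varepsilon$-greedy policy that is fixed during each episode. His argument averages the update under each policy and uses the definiteness of the resulting matrix, which goes back to Sutton [4]. It then takes the worst of the finitely many policies and applies a general stochastic descent theorem. An ESN generally has infinitely many reachable states, hence infinitely many such policies. The required extension is asserted in [2] without proof.

Later results have other hypotheses. Zhang et al. [5] study linear SARSA with a projection and Lipschitz policies. Palmborg [6] proves convergence on finite episodic MDPs when the policy has a small Lipschitz constant. Hart et al. [7] and Kara [8] treat ESN features and non-Markov processes, respectively, under a fixed policy and ergodicity assumptions.

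The idea of analysing temporal differences on individual trajectories is older than this paper. Schapire and Warmuth [9] used it for worst-case loss bounds. The contraction property of the pathwise Bellman operator of Lazaric et al. [10] amounts to our Lemma 3 for $\lambda=0$ and $\gamma<1$. Lemma 4 is a variant of standard stochastic approximation arguments, and the comparison of on-line with batch updates is also standard [11]. Our contribution is to combine these ideas with a finite spanning set of episodes, which replaces the analysis of policies.

## 3 Short Review of ESNs

An ESN with $n$ neurons turns inputs $x_0,x_1,\dots$ into internal states

$$u_t=\sigma(Fu_{t-1}+Gx_t), \tag{1}$$

starting from a fixed $u_{-1}$. The function $\sigma:\mathbb R\to[-1,1]$, for example $\tanh$, acts coordinatewise. The matrices $F$ and $G$ are fixed and arbitrary.

The value of action $a$ is $Q(u,a)=H_au$, where $H_a$ is a row of the trained output matrix. We stack these rows into a vector $w$. Then $Q(u,a)=\langle w,\phi(u,a)\rangle$, where the *feature* $\phi(u,a)$ has $u$ in block $a$ and zeros elsewhere. Since $|\phi|\le\sqrt n$, a bound on $w$ bounds the value function uniformly.

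## 4 SARSA Learning with ESNs

Let $M=(X,A,P,R,x_0)$ have finite state and action sets and rewards $r_t=R(x_t)$. It is a *$k$-order MDP* if the law of $x_{t+1}$, given the whole past, depends only on $x_{t-k+1},\dots,x_t$ and $a_t$. States with negative indices are read as blanks. If earlier actions matter, the previous action is included in the state, and hence in the network input.

Each episode starts from $x_0$ and $u_{-1}$ and ends in a terminal state. We assume the following.

- **Termination.** After every possible history, some sequence of actions reaches a terminal state with positive probability.
- **Exploration.** At every step, each action has conditional probability at least $\varepsilon>0$. Otherwise the policy may depend on the weights and the past in any way, and may change at every step.
- **Rates.** Episode $j$ uses a prescribed rate $\alpha_j>0$, satisfying the Robbins–Monro conditions $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$.

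Fix $\gamma,\lambda\in[0,1]$ and initial weights $w_0$. For an episode of length $T$, put $\phi_t=\phi(u_t,a_t)$ for $t<T$, and $\phi_T=e_{-1}=0$. The traces and update directions of SARSA($\lambda$) are

$$e_t=\gamma\lambda e_{t-1}+\phi_t,\qquad d_t(w)=\big(r_{t+1}+\langle w,\gamma\phi_{t+1}-\phi_t\rangle\big)e_t,\qquad D(w)=\sum_{t<T}d_t(w). \tag{2}$$

Let $w_j$ be the weights at the start of episode $j$. The *batch* algorithm sets $w_{j+1}=w_j+\alpha_jD(w_j)$. The *on-line* algorithm sets

$$v_0=w_j,\qquad v_{t+1}=v_t+\alpha_jd_t(v_t),\qquad w_{j+1}=v_T. \tag{3}$$

By ESN-SARSA we mean either one.

## 5 Theoretical Results

We recall two notions from [2].

**Definition 1 ($k$-step unambiguous ESN).** *An ESN is $k$-step unambiguous if any two input sequences that lead to the same internal state agree in their last $k$ entries.*

**Definition 2 (induced decision process).** *Let a history ending in $x_t$ lead to the internal state $u$. The induced process gives $u$ the reward $R(x_t)$. Under action $a$, it moves to $\sigma(Fu+Gx)$ with the probability that $x$ follows this history and $a$ in $M$. States to which no history leads have reward zero and move to a terminal state. The process is well defined if these rules do not depend on the history chosen.*

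Below, $C$ denotes a deterministic constant that may change from one occurrence to the next. The first lemma involves no probability.

**Lemma 3.** *For every episode,*

$$\langle w,D(w)\rangle=\sum_{t<T}r_{t+1}\langle w,e_t\rangle-B(w),$$

*where $B$ is a nonnegative quadratic form that vanishes only if $w$ is orthogonal to all features of the episode.*

*Proof.* Put $y_t=\langle w,e_t\rangle$, $q_t=\langle w,\phi_t\rangle=y_t-\gamma\lambda y_{t-1}$ and $p_t=y_t-\gamma y_{t-1}$. Since $y_{-1}=q_T=0$, shifting an index gives

$$B(w)=\sum_{t<T}y_t(q_t-\gamma q_{t+1})=\sum_{t<T}q_tp_t.$$

Expanding both sides shows that

$$2q_tp_t=(1+\lambda)p_t^2+(1-\lambda)(y_t^2-\gamma^2y_{t-1}^2). \tag{4}$$

The terms $y_t^2-\gamma^2y_{t-1}^2$ sum to at least $y_{T-1}^2$, so $B(w)\ge\frac12\sum p_t^2$. If $B(w)=0$, then all $p_t$ vanish, hence all $y_t$, hence all $q_t$. ∎

The second lemma turns an inward drift into convergence to a ball.

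**Lemma 4.** *Let $E_j$ denote conditional expectation in a filtration $(\mathcal F_j)$. Let the vectors $w_j$ and the rates $\alpha_j>0$ be $\mathcal F_j$-measurable, and let $D_j$ be $\mathcal F_{j+1}$-measurable. Write $w_{j+1}=w_j+\alpha_jD_j+\eta_j$. Suppose that, almost surely, $\sum\alpha_j=\infty$, $\sum\alpha_j^2\le C$, and for constants $b,c>0$:*

*(a) $E_j\langle w_j,D_j\rangle\le b-c|w_j|^2$;*

*(b) $E_j|D_j|^2\le C(1+|w_j|^2)$;*

*(c) $\sum_j|\eta_j|/(1+|w_j|)<\infty$.*

*Then $\limsup|w_j|^2\le b/c$ almost surely.*

*Proof.* Put $W_j=1+|w_j|^2$ and $\xi_j=2\langle w_j,D_j\rangle/W_j$. From $\log x\le x-1$ we get

$$\log W_{j+1}-\log W_j\le\alpha_jE_j\xi_j+z_j,\qquad z_j=\alpha_j(\xi_j-E_j\xi_j)+\frac{2\langle w_j,\eta_j\rangle+|\alpha_jD_j+\eta_j|^2}{W_j}.$$

The series $\sum z_j$ converges almost surely. Indeed, by (b), its first part is an $L^2$-bounded martingale, and $\sum\alpha_j^2|D_j|^2/W_j$ has finite expectation. Together with (c), the latter makes the second part absolutely summable.

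Fix $\rho>1+b/c$. By (a), $E_j\xi_j\le2(b+c)/W_j-2c$. This is always at most $2b$, and is below a negative constant when $W_j>\rho$. Hence $W_i\le\rho$ infinitely often, since otherwise $\log W_j\to-\infty$. If $i$ is the last such index up to $j$, then

$$\log W_j\le\log\rho+2b\alpha_i+\sum_{i\le l<j}z_l.$$

As $j\to\infty$, also $i\to\infty$, so the last two terms tend to zero. Finally let $\rho\downarrow1+b/c$. ∎

We can now prove Theorem 8 of [2].

**Theorem 5.** *For a $k$-order MDP and a $k$-step unambiguous ESN, the induced decision process is well defined and is an MDP. With probability 1, the weights and value functions of ESN-SARSA converge to a deterministic bounded region.*

*Proof.* The state $u_t$ determines the last $k$ inputs. These determine the reward and, together with $a_t$, the law of $x_{t+1}$ given the past. By (1), the law of $u_{t+1}$ given the past therefore depends only on $(u_t,a_t)$. This proves the first assertion.

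For the second we use Lemma 4. Let $\mathcal F_j$ be the history before episode $j$, let $T_j$ be the length of that episode, and put $D_j=D(w_j)$. The last $k$ states take finitely many values. So, by termination and exploration, there are $N$ and $p>0$ such that after any history the episode ends within $N$ steps with probability at least $p$. Thus each conditional moment $E_jT_j^m$ is bounded by a constant. From $|e_t|\le\sqrt n\,T$ we also have

$$|d_t(w)|\le CT(1+|w|),\qquad |d_t(v)-d_t(w)|\le CT|v-w|. \tag{5}$$

*Condition (a).* Let $V$ be the span of the features of all possible episodes. The component of the weights orthogonal to $V$ never changes and does not enter (2), so we may assume $w_j\in V$.

Since $V$ has finite dimension, the features of finitely many possible episodes already span it. By Lemma 3, the sum of their forms $B$ is positive definite on $V$. By exploration, each of these episodes has conditional probability bounded below by a positive constant, whatever the past. All other episodes have $B\ge0$. Hence $E_jB(w_j)\ge2c|w_j|^2$ for a constant $c>0$, and for a suitable $b$,

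$$E_j\langle w_j,D_j\rangle\le C|w_j|-2c|w_j|^2\le b-c|w_j|^2.$$

*Condition (b).* This follows from (5) and $E_jT_j^4\le C$.

*Condition (c).* In the batch case $\eta_j=0$. In the on-line case, note that $\sum\alpha_j^2T_j^4$ has finite expectation. Almost surely it converges, and so $\alpha_jT_j^2\to0$. Once $\alpha_jT_j^2\le1$, (3) and (5) give

$$1+|v_t|\le(1+C\alpha_jT_j)^{T_j}(1+|w_j|)\le C(1+|w_j|).$$

Applying the two bounds of (5) in turn, we obtain

$$|v_t-w_j|\le C\alpha_jT_j^2(1+|w_j|),\qquad |\eta_j|\le C\alpha_j^2T_j^4(1+|w_j|). \tag{6}$$

The second bound proves (c).

Lemma 4 now gives $\limsup|w_j|^2\le b/c$. By the first bound in (6), the weights within episodes approach the same ball. ∎

**Note:** Unambiguity is needed only for the Markov property. The convergence argument works for every ESN, including one that forgets information needed to act well. As in [2], nothing is claimed about the quality of the learned policy.

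## 6 Other Training Protocols

Suppose now that the on-line algorithm uses a rate $\beta_t$ at the $t$-th step of its whole run. The Robbins–Monro conditions alone are then insufficient, as a version of the two-state example of Tsitsiklis and Van Roy [12] shows.

**Example 6.** Take one action, zero rewards, $\lambda=0$, $\gamma=2/3$, and two alternating states $(1,-1)$ and $(1,1)$. Take one $\tanh$ neuron with $F=0$, and choose $G$ so that its respective states are $1/4$ and $3/4$. This ESN is 1-step unambiguous. Even steps multiply the weight by $1+\beta_t/16$. Odd steps multiply it by $1-7\beta_t/16$, or by $1-9\beta_t/16$ if an episode ends there. With $\beta_t=(t+1)^{-1}$ for even $t$ and $(t+1)^{-2}$ for odd $t$, every nonzero weight diverges.

Monotone rates remove this obstacle. For continuing tasks we also use the condition $\|F\|<1$, under which [2] constructs its unambiguous networks. The proof of the Markov property is unaffected.

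**Theorem 7.** *Let $(\beta_t)$ be nonincreasing and satisfy the Robbins–Monro conditions, and keep the exploration assumption.*

*(i) Under the termination assumption, Theorem 5 still holds.*

*(ii) Suppose instead that there are no terminal states, $\gamma<1$, $\|F\|<1$ and $\sigma$ is 1-Lipschitz. With probability 1, the weights converge to a ball whose radius is deterministic and whose centre may depend on the run.*

*Proof of (i).* Let $\alpha_j$ be the first rate used in episode $j$. Then $\sum\alpha_j^2\le\sum\beta_t^2$ and $\sum\alpha_jT_j\ge\sum\beta_t=\infty$. The $L^2$-bounded martingale $\sum\alpha_j(T_j-E_jT_j)$ converges and $E_jT_j\le C$, so $\sum\alpha_j=\infty$.

The only other change is that $|\eta_j|/(1+|w_j|)$ gains a term $CT_j^2(\alpha_j-\alpha_{j+1})$. Since $\sum\alpha_j^2T_j^8<\infty$ almost surely, eventually $T_j^2\le\alpha_j^{-1/2}$. The new term is then at most $2C(\sqrt{\alpha_j}-\sqrt{\alpha_{j+1}})$, which is summable. ∎

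*Proof of (ii).* We replace episodes by blocks of a fixed length. Traces are now uniformly bounded, because $\gamma<1$.

*The subspace.* The last $k$ states and the current action perform a walk on a finite directed graph. Each available edge is taken with conditional probability at least some $p>0$. Almost surely the walk enters a strongly connected set $K$ that it cannot leave. We condition on the history up to that moment and count time from there.

Fix $\theta$ with $\max(\|F\|,\gamma)<\theta<1$. By (1), walks that share their last $m$ vertices give features within $C\theta^m$ of each other. Thus every walk in $K$ with an infinite past defines a limiting feature. Let $V$ be the span of these features and $\Pi$ the orthogonal projection onto $V$. Every walk in $K$ extends backwards within $K$, so $\phi_t$, and hence $e_t$, is within $C\theta^t$ of $V$.

Write the weights as $v_t+v_t^\perp$, with $v_t\in V$ and $v_t^\perp\perp V$. Their norm is $O\big(\prod_{s<t}(1+C\beta_s)\big)=e^{o(t)}$. The increments of $v_t^\perp$ are therefore at most $e^{o(t)}\theta^t$, so $v_t^\perp$ converges. Its limit will be the centre of the ball. With an implied constant depending on the run,

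$$v_{t+1}=v_t+\beta_t\Pi d_t(v_t)+O(\theta^t). \tag{7}$$

*The drift.* Choose limiting features $\psi_i$ forming a basis of $V$, and $\delta>0$ such that $\max_i|\langle v,\psi_i\rangle|\ge2\delta|v|$ on $V$. Choose $m$ so that following the last $m$ vertices of the walk defining $\psi_i$ gives a feature within $\delta$ of $\psi_i$. Put $L=|K|+m$. For each $i$, from any vertex, this happens within $L$ consecutive times with probability at least $p^L$. Hence, for $v\in V$ and $q_t=\langle v,\phi_t\rangle$, the conditional expectation of $\sum q_t^2$ over those times is at least $p^L\delta^2|v|^2$.

Now repeat the calculation of Lemma 3 for $v$ on a block of $N$ steps, where $L$ divides $N$. Shifting the index and summing (4) leave boundary terms bounded by $C|v|^2$. Also $q_t=\lambda p_t+(1-\lambda)y_t$, so $q_t^2\le\lambda p_t^2+(1-\lambda)y_t^2$. Therefore, with $C$ independent of $N$,

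$$\sum_t\langle v,d_t(v)\rangle\le CN|v|+C|v|^2-\frac{1-\gamma^2}{2}\sum_tq_t^2.$$

The last sum has conditional expectation at least $(N/L)p^L\delta^2|v|^2$. So for a large fixed $N$, condition (a) of Lemma 4 holds for

$$w_j=v_{jN},\qquad\alpha_j=\beta_{jN},\qquad D_j=\Pi\sum_{jN\le t<(j+1)N}d_t(w_j).$$

Condition (b) holds because $N$ is fixed, and $\sum\alpha_j=\infty$ by monotonicity. Arguing from (7) as for (6) gives

$$|\eta_j|/(1+|w_j|)=O(\alpha_j^2+\alpha_j-\alpha_{j+1}+\theta^{jN}),$$

which proves (c). Thus $\limsup|w_j|^2\le b/c$, and by (7) the movement within a block tends to zero. The constants $b,c$ depend on the run only through $K$, for which there are finitely many choices. ∎

## 7 Conclusions

We gave a self-contained proof that ESN-SARSA converges to a bounded region. Apart from the rewards, no episode pushes the weights outward to first order, and a fixed finite set of episodes pulls them inward in every relevant direction. The finiteness that matters is the dimension of the readout, so the infinite state space of the network needs no separate treatment. The same identity and drift lemma also cover monotone step-wise rates and continuing discounted tasks with a contracting network.
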